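# No Prior, Full Leakage: Reconstruction from the Surviving Neurons of a Max-Margin Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow drives a ReLU classifier toward a KKT point of margin maximization. Refael et al. showed that the KKT conditions are consistent with many spurious training sets, and argued that reconstruction therefore needs a prior and becomes harder as training converges. They asked whether the data domain can be inferred from the model, and whether any defense is provably secure. We answer both questions for two-layer networks on nearly orthogonal data, and show that convergence alone does not protect the data. The exact limit of gradient flow records which neurons survived training, and the KKT conditions say nothing about this record. Given the limit and its random initialization, a polynomial-time attack recovers every training point. It needs no prior, is unaffected by a secret shift of the data, and uses a width that is nearly linear in the dimension and polynomial in the sample size. We prove a converse for spherical data. If the initialization is secret, if the width is much smaller than the dimension, or if duplicate neurons are merged before release, then an unbounded attacker who knows the data distribution does essentially no better than guessing its center. Merging adds no noise and changes no prediction.

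## 1 Introduction

The weights of a trained classifier can reveal its training examples. Haim et al. [10] demonstrated this by inverting the implicit bias of gradient methods. Homogeneous networks converge in direction to KKT points of a maximum-margin problem [13, 15], so an attacker can search for data that makes the released weights a KKT point.

Refael et al. [18] found a basic weakness in this approach. Splitting and merging training points produces other solutions of the KKT equations, some arbitrarily far from the data. Their experiments indicate that the attack depends on knowing the data domain, and they suggest hiding the domain with a secret shift. Their results also suggest that better-converged networks are safer. As they point out, however, the failure of one attack is not a privacy guarantee. This leaves the following question:

> *Once training has fully converged, what can an arbitrary attacker recover, and what must be kept secret to prevent it?*

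We answer it for the architecture and data distribution of their synthetic experiment: a two-layer ReLU network with biases, trained on $n$ points from a sphere in $\mathbb R^d$. We work in the regime $d\gtrsim n^2\log^3n$, and allow an unknown center and radius.

The limit looks harmless, because all its nonzero neurons point in just two directions. But it also shows *which* neurons are nonzero. A neuron that starts inactive on every example vanishes in the limit. We prove that a neuron that starts active on a single example of its own class keeps a full share of the weight forever. Survival therefore labels the random initial weight vectors by a rule whose parameters are the training points, and this rule can be learned efficiently.

After listing our contributions and related work, we give background in Section 2 and state the results in Section 3. Section 4 discusses limitations, and the appendices contain the proofs.

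**Our contribution.** In this setting, a prior is neither necessary nor sufficient for reconstruction.

- In Subsection 3.1 we follow gradient flow on both layers, at finite width and for infinite time, and relate each neuron's survival to its initial activation pattern (Theorem 2). Convergence is proved rather than assumed.
- In Subsection 3.2 we recover the whole training set from the limit and the initialization (Theorem 3). The weights alone suffice if the initialization comes from a short seed (Corollary 4). They also reveal a secret shift in closed form (Proposition 5).
- In Subsection 3.3 we prove that three defenses are each secure against every attacker, with an optimal bound in $n$ (Theorem 6). In particular, our attack cannot do without the initialization, and the dependence of its width on $d$ is optimal up to logarithms.

### Additional related work

**Reconstruction-based privacy attacks.** For ReLU KKT points, Smorodinsky et al. [21] prove partial reconstruction in dimension one and membership inference in high dimension. Shen et al. [20] prove identifiability for polynomial activations, under a rank condition on the neurons. Other guarantees concern kernel and random-feature models [12, 14, 23]. Tansley and Cartis [22] prove identifiability for analytic activations when weight decay is anchored at a known initialization. They also show, under a rank condition, that the stationarity equations do not identify the data when few distinct neurons remain. Habani et al. [9] compare the stationarity conditions of different optimizers. We know of no earlier guarantee that recovers a whole multivariate training set from the max-margin limit of a ReLU network. Ours holds with only two neuron directions.

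Balle et al. [2] studied empirically how knowledge of the initialization affects an attacker who already knows all but one example. Neurons activated by a single example are a known leak in federated learning [3], where the example is read from the neuron's gradient. In our limit such a neuron has the same direction as all other survivors of its sign, and only one bit about it is used.

**Implicit bias and techniques.** Alignment of neurons with two directions is a familiar phenomenon [8, 17]. Our concern is the fate of individual neurons. The analysis uses layer balancedness [6] and loss-ratio bounds in the spirit of [4]. The last step of the attack is the standard method of moments [1, 11], and the lower bound uses rotational invariance, as in [16].

**Differential privacy.** Differential privacy [7] gives worst-case guarantees by randomizing the output. Our guarantee concerns only reconstruction under a given distribution, but it leaves the predictor unchanged.

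## 2 Preliminaries, background and notation

**Notation and terminology.** The training set is $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$. Its classes are $I_\pm$, with indicator vectors $\mathbf 1_\pm\in\mathbb R^n$. We write $\bar x=(x,1)$ and $K_{il}=\bar x_i\cdot\bar x_l$. Biases are absorbed into $w_j\in\mathbb R^{d+1}$, so that
$$\Phi(\theta;x)=\sum_{j=1}^kv_j[w_j\cdot\bar x]_+,\qquad L(\theta)=\sum_{i=1}^n\ell(y_i\Phi(\theta;x_i)),$$
where $\ell$ is the exponential or the logistic loss. Neuron $j$ is *active* on $x_i$ if $z_{ij}:=w_j\cdot\bar x_i>0$.

We fix a constant $B\ge1$. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $B$ and may change between lines. Matrix norms are operator norms unless marked otherwise.

**Preliminaries.** A gradient flow trajectory is an absolutely continuous solution of $\dot\theta\in-\partial L(\theta)$, where $\partial$ is the Clarke subdifferential. With $\lambda_i=-\ell'(y_i\Phi(\theta;x_i))>0$, it satisfies almost everywhere
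$$\dot w_j=v_j\sum_iy_i\lambda_i\sigma_{ij}\bar x_i,\qquad \dot v_j=\sum_iy_i\lambda_i[z_{ij}]_+,\tag{1}$$
where $\sigma_{ij}\in[0,1]$ is a subgradient of the ReLU at $z_{ij}$.

**Theorem 1 (Lyu and Li [15]; Ji and Telgarsky [13]).** *Along any trajectory, $\dot L=-\|\dot\theta\|^2$ almost everywhere. If $L(\theta(T))<\ell(0)$, then $\ell^{-1}(L)/\|\theta\|^2$ is nondecreasing on $[T,\infty)$, $\|\theta\|\to\infty$, and $\theta$ converges in direction to a KKT point of*
$$\min\tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_i\Phi(\theta;x_i)\ge1\ \text{ for all }i.$$

A KKT point is feasible and has multipliers $\mu_i\ge0$, vanishing unless $y_i\Phi(\theta;x_i)=1$, such that
$$w_j=v_j\sum_iy_i\mu_i\sigma_{ij}\bar x_i,\qquad v_j=\sum_iy_i\mu_i[z_{ij}]_+.\tag{2}$$
In particular $\|w_j\|=|v_j|$.

## 3 Leakage at an exact KKT point

**Framework.** Fix signs $s_j\in\{\pm1\}$, half of each kind. The *own class* of neuron $j$ is $I_{s_j}$. As in [10], the first layer starts small:
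$$v_j(0)=s_j/\sqrt k,\qquad w_j(0)=\rho g_j/\sqrt k,$$
where $g_j\sim N(0,I_{d+1})$ are independent of each other and of the data. We call $g=(g_1,\dots,g_k)$ the initialization. Let $c_*$ be a sufficiently small constant, and then let $C_*$ be sufficiently large. Throughout,
$$n\ge2,\qquad d\ge C_*n^2\log^3n,\qquad C_*\log d\le k\le\exp(d^{1/3}),\qquad 0<\rho\le d^{-2}.$$

**Assumption 1.** Each class has at least $n/4$ points, and $K=aI+b\mathbf 1\mathbf 1^\top+E$, where $a,b\in[1/B,B]$ and $\max_{i,l}|E_{il}|\le\varepsilon:=c_*/(n\log n+\log k)$.

The assumption is deterministic and places no other restriction on the labels. It implies that $K$ has positive entries and $K\succeq\frac a2I$.

**Definition 1 (Spherical model).** Let $x_i=u+R\xi_i$, where the $\xi_i$ are independent and uniform on $\mathbb S^{d-1}$, and $R^2,\,1+\|u\|^2\in[1/B,B]$. The labels are any function of the first coordinates of $\xi_1,\dots,\xi_n$ that gives each class at least $n/4$ points.

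The vector $u$ is the secret shift proposed in [18]. With probability at least $1-1/d$, all $u\cdot\xi_i$ and all $\xi_i\cdot\xi_l$ with $i\ne l$ are $O(\sqrt{\log d/d})$, and then Assumption 1 holds. Labeling by the sign of the first coordinate, as in [18], is covered at an extra failure probability of $2e^{-n/8}$.

Solutions of (1) need not be unique, so we adopt two conventions that mirror gradient descent with $\mathrm{ReLU}'(0)=0$.

- Once a neuron is inactive on its entire own class, $\sigma_{ij}=0$ on that class from then on. Appendix A.2 shows that such trajectories exist.
- Any remaining choice is measurable and depends only on the labels and on the inner products among the $\bar x_i$ and $g_j$. This is needed only for Theorem 6.

### 3.1 What the limit retains

Let $h_\pm=\sum_i(K^{-1}\mathbf 1_\pm)_i\,\bar x_i$. These are the minimum-norm vectors with $h_\pm\cdot\bar x_i=1$ on $I_\pm$ and $h_\pm\cdot\bar x_i=0$ on $I_\mp$. A neuron *survives* if it is nonzero at the limiting KKT point.

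**Theorem 2 (Survival).** *Under Assumption 1, with probability at least $1-1/d$ over $g$, gradient flow converges in direction to a KKT point $\theta^*$ with the following properties.*

1. *Every survivor has $\operatorname{sign}v_j^*=s_j$, and $w_j^*$ is a positive multiple of $h_{s_j}$. Moreover, $\sum_{j:s_j=\pm1}|v_j^*|w_j^*=h_\pm$.*
2. *At least $k/40$ neurons of each sign survive. The norms of survivors of the same sign agree within a factor of two.*
3. *A neuron initially inactive on its entire own class does not survive. A neuron initially active on exactly one example survives if that example is in its own class.*

The proof is in Appendix A. By the first property, the predictor depends on the data through only two vectors. By the second, telling survivors from the other neurons requires no fine numerical precision. The third is the source of the leak.

The main difficulty is that a neuron that stays active could still be outgrown over infinite time. We exclude this by showing that $v_jv_{j'}-w_j\cdot w_{j'}$ cannot increase while two neurons of the same sign are active on their whole class. This ties together both their directions and their norms.

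### 3.2 Reconstruction without a prior

The following attack recovers the positive class, and exchanging the signs gives the negative class. Its inputs are $g$ and any positive multiple of $\theta^*$. It is not given $n$, the margin, $B$, or any information about the data domain. Define
$$H(z,\nu,P)=(\nu\cdot z)(zz^\top-P)-\nu z^\top-z\nu^\top.$$

**Algorithm 1.**

1. Compute $h_\pm$, up to a common scale, from Theorem 2(1). Let $\mathbf e$ be the unit vector along $h_++h_-$. Set $\Pi=I-\mathbf e\mathbf e^\top$ and $\tau_j=-\mathbf e\cdot g_j$.
2. Let $J(t)=\{j:v_j^*>0,\ \tau_j\ge t\}$. Take the largest integer $t$ with $|J(t)|\ge\sqrt{kd}$, and set $J=J(t)$ and $m=|J|$.
3. Form $\hat M_2=\frac1m\sum_{j\in J}\Pi(g_jg_j^\top-I)\Pi$. Let $\hat P$ project onto its eigenvectors with eigenvalue at least $\lambda_{\max}(\hat M_2)/\log^2k$. Set $\hat n=\operatorname{rank}\hat P$ and $\hat S=(\hat P\hat M_2\hat P)^{1/2}$.
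4. Let $\hat g_j$ be the point nearest to $\hat Pg_j$ in the centered ball of radius $\sqrt{\hat n}\log k$. Draw $\nu\sim N(0,I_{d+1})$ and form $\hat M_3=\frac1m\sum_{j\in J}H(\hat g_j,\hat P\nu,\hat P)$.
5. Diagonalize $\hat S^\dagger\hat M_3\hat S^\dagger$ on the range of $\hat P$. For each of the $\hat n$ eigenvectors $o$, put $\zeta=\hat So$. Rescale $(h_-\cdot\mathbf e)\zeta-(h_-\cdot\zeta)\mathbf e$ to the form $(\hat x,1)$, and output $\hat x$.

Step 2 selects neurons that started out pointing away from the data and survived anyway. Almost all of them owe their survival to a single example, so their initial weights form a mixture with one component per example. Steps 3–5 separate the components. The equation $h_-\cdot\bar x_i=0$ then fixes location and scale, which is the job a prior would otherwise do.

**Theorem 3 (Full reconstruction).** *There are constants $c,C$ for which the following holds under Assumption 1. Let*
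$$\eta=(n\log k)^C(d/k)^c.$$
*With probability at least $1-\eta-1/d$, Algorithm 1, run for both signs, outputs exactly $n$ points. After reordering, they have the correct labels and satisfy $\|\hat x_i-x_i\|\le\eta$ for all $i$. The running time is polynomial in $k$ and $d$.*

Thus width $d\cdot\mathrm{poly}(n,\log d,1/\eta)$ suffices for any target error $\eta$ in our range of widths. This is consistent with the theorems of [18]. The spurious KKT sets constructed there satisfy (2), but they do not explain which neurons survived.

In practice $g$ is generated from a seed. We model an ideal generator as a public table of $N$ independent initializations. The trainer secretly picks one entry, independently of the table's contents.

**Corollary 4 (Weights only).** *If $N\le2^d$, an attacker given only $\theta^*$ and the table achieves the guarantee of Theorem 3 in time $N\cdot\mathrm{poly}(k,d)$.*

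The location of the data is exposed even when the initialization is unavailable.

**Proposition 5 (The shift is not secret).** *In the spherical model, rescale $\sum_j|v_j^*|w_j^*$ to the form $(\hat u,1)$. With probability at least $1-2/d$, we have $\|\hat u-u\|\le2R/\sqrt n$, and $\|\hat u-x_i\|^2\le(1-\frac1{2n})R^2$ for all $i$.*

The experiments of [18] implement the shift by editing the biases after training. In our setting this variant can be undone exactly. Each survivor has a positive bias (Lemma 7) and satisfies $\|w_j^*\|=|v_j^*|$, so its other weights determine the original bias.

The proofs for this subsection are in Appendix B.

### 3.3 Provably secure defenses

**Definition 2 (Merged network).** Delete all zero neurons. Group the others by output sign and by the direction of $w_j$. Replace each group by the single neuron $(p/\|p\|^{1/2},\pm\|p\|^{1/2})$ of the same sign, where $p=\sum|v_j|w_j$ over the group. List the resulting neurons in lexicographic order.

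Merging needs no access to the data. It preserves the function on all of $\mathbb R^d$, and it maps KKT points to KKT points.

**Theorem 6 (Security against every attacker).** *Consider the spherical model. Let a possibly randomized and computationally unbounded attacker know $u,R,n$ and the labels, and output at most $e^{d/(8n)}$ candidates. Suppose it receives one of the following:*

- *(a) $\theta^*$, without the initialization;*
- *(b) the merged version of $\theta^*$, with the initialization;*
- *(c) $\theta^*$, with the initialization.*

*Put $k'=0$ in cases (a) and (b), and $k'=k$ in case (c). With probability at least $1-4/d$, every candidate $\hat x$ and every training point satisfy*
$$\|\hat x-x_i\|^2\ge R^2\Big(1-\frac Cn-\frac{Ck'}d\Big).$$

The proof is in Appendix C. Guessing $u$ without seeing the network gives squared error $R^2$. In cases (a) and (b), an exponentially long list improves on this by a fraction of only $O(1/n)$, for every training point at once. Proposition 5 shows that this order cannot be improved. Case (c) shows that width $\Omega(d)$ is necessary in Theorem 3 once $n$ exceeds a constant.

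The initialization is independent of the data, and by case (a) the limit alone is nearly useless for reconstruction. Together they reveal the entire training set.

## 4 Summary and discussion

In the setting studied here, neither convergence nor a secret domain prevents reconstruction. The leak comes from which of many equivalent KKT points training selects. Merging neurons erases this choice, and is provably secure at no cost in accuracy.

Our results require two layers, a small first layer at initialization, and nearly orthogonal data. They do not cover the proportions $n=500$, $d=784$ used in [18], and they do not explain the empirical success of [10], whose attack uses no initialization. We have not optimized the polynomial in Theorem 3. Theorem 6 uses spherical symmetry, and it does not prevent membership inference [21]. Whether merging protects anisotropic data or deeper networks remains open.

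## References

[1] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.

[2] B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. IEEE S&P, 2022.

[3] F. Boenisch et al. When the curious abandon honesty: federated learning is not private. IEEE EuroS&P, 2023.

[4] N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR, 2021.

[5] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal., 1970.

[6] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.

[7] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[8] S. Frei, G. Vardi, P. Bartlett, N. Srebro, W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. ICLR, 2023.

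[9] S. Habani, Y. Refael, O. Lindenbaum. Which optimizer leaks most? Optimizer implicit bias as a training-data privacy controller. arXiv:2610.18294.

[10] N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.

[11] D. Hsu, S. Kakade. Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. ITCS, 2013.

[12] L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). 2026.

[13] Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.

[14] N. Loo, R. Hasani, M. Lechner, A. Amini, D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR, 2024.

[15] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[16] A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML, 2004.

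[17] M. Phuong, C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.

[18] Y. Refael, G. Smorodinsky, O. Lindenbaum, I. Safran. No prior, no leakage: revisiting reconstruction attacks in trained neural networks. arXiv:2509.21296.

[19] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

[20] Y. Shen, Z. Wang, J. Qian, Q. Lei. Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723.

[21] G. Smorodinsky, G. Vardi, I. Safran. Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632.

[22] E. Tansley, C. Cartis. The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583.

[23] E. Tansley, R. Makhlouf, E. Massart, C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519.

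## A Proofs for Subsection 3.1

### A.1 KKT points with two directions

We first estimate the coefficients of $h_\pm$. We then show that these vectors describe every KKT point with one direction per sign.

**Lemma 7.** *Let $\pi=K^{-1}\mathbf 1$ and $\kappa_\pm=b|I_\pm|/(a+bn)\in[c,3/4]$. With entrywise errors,*
$$\pi=\frac{\mathbf 1+O(n\varepsilon)}{a+bn},\qquad aK^{-1}\mathbf 1_\pm=\mathbf 1_\pm-\kappa_\pm\mathbf 1+O(n\varepsilon),\qquad\frac1{\mathbf 1^\top\pi}=b+\frac an+O(\varepsilon).$$
*In particular, the last coordinate $\sum_{i\in I_\pm}\pi_i$ of $h_\pm$ is at least $c$.*

*Proof.* Put $M=aI+E$. By the Neumann series, every row of $aM^{-1}-I$ has $\ell_1$ norm $O(n\varepsilon)$. Substitute this into
$$K^{-1}=M^{-1}-\frac{bM^{-1}\mathbf 1\mathbf 1^\top M^{-1}}{1+b\mathbf 1^\top M^{-1}\mathbf 1}$$
and its consequences $\pi=M^{-1}\mathbf 1/(1+b\mathbf 1^\top M^{-1}\mathbf 1)$ and $1/(\mathbf 1^\top\pi)=b+1/(\mathbf 1^\top M^{-1}\mathbf 1)$. ∎

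**Lemma 8.** *Suppose that at a KKT point all nonzero neurons of the same output sign have the same direction. Then $p_\pm:=\sum_{j:\pm v_j>0}|v_j|w_j$ equals $h_\pm$.*

*Proof.* Consider minimizing $\|f_+\|+\|f_-\|$ over pairs satisfying $f_{y_i}\cdot\bar x_i-[f_{-y_i}\cdot\bar x_i]_+\ge1$ for all $i$. A *certificate* for a feasible pair $f$ consists of numbers $0\le\mu_i'\le\mu_i$ with
$$\frac{f_\pm}{\|f_\pm\|}=\sum_{I_\pm}\mu_i\bar x_i-\sum_{I_\mp}\mu_i'\bar x_i,\qquad\|f_+\|+\|f_-\|=\sum_i\mu_i.$$
Given a certificate, Cauchy–Schwarz shows that every feasible $\tilde f$ satisfies
$$\|\tilde f_+\|+\|\tilde f_-\|\ge\sum_i\big(\mu_i\tilde f_{y_i}\cdot\bar x_i-\mu_i'\tilde f_{-y_i}\cdot\bar x_i\big)\ge\sum_i\mu_i.$$
So $f$ is optimal, and in every optimal pair $\tilde f_\pm$ is a positive multiple of $f_\pm$.

The network computes $[p_+\cdot\bar x]_+-[p_-\cdot\bar x]_+$, so $p$ is feasible. Equation (2) for one nonzero neuron of each sign, together with complementary slackness, gives a certificate for $p$.

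The pair $h$ is also feasible. Define $\mu,\mu'$ by expanding $h_\pm/\|h_\pm\|$ in the $\bar x_i$. Taking inner products with $h_\pm$ gives $\sum\mu_i=\|h_+\|+\|h_-\|$. It remains to check $0\le\mu_l'\le\mu_l$, and by symmetry we take $l\in I_-$.

Put $\psi_l=-(K^{-1}\mathbf 1_+)_l$, which is positive by Lemma 7. Then
$$\mu_l'=\frac{\psi_l}{\|h_+\|},\qquad\mu_l=\frac{\psi_l+\pi_l}{\|h_-\|},\qquad\|h_\pm\|^2=\sum_{I_-}\psi_i+\sum_{I_\pm}\pi_i.$$
By Lemma 7, the ratios $\pi_i/\psi_i$ for $i\in I_-$ agree within a factor of two. Hence $\|h_-\|^2/\|h_+\|^2\le1+2\pi_l/\psi_l\le(1+\pi_l/\psi_l)^2$, which gives $\mu_l'\le\mu_l$.

Both pairs are therefore optimal, and $p_\pm$ is a positive multiple of $h_\pm$. Feasibility makes both multiples at least one, and optimality makes them equal to one. ∎

### A.2 Two lemmas on the dynamics

For the rest of this appendix, replace $(w_j,v_j)$ by $\sqrt k\,(w_j,s_jv_j)$ and rescale $z_{ij}$ accordingly. We keep $\theta$ for the original parameters. Then $v_j(0)=1$, and
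$$\Phi=\frac1k\sum_js_jv_j[w_j\cdot\bar x]_+,\qquad\|\theta\|^2=\frac1k\sum_j(v_j^2+\|w_j\|^2),$$
$$\dot w_j=v_jG_j,\qquad\dot v_j=G_j\cdot w_j,\qquad G_j:=\sum_is_jy_i\lambda_i\sigma_{ij}\bar x_i.$$

Except with probability $ke^{-cd}\le1/(2d)$, all $\|w_j(0)\|\le\omega:=2d^{-3/2}$, and we assume this from now on. The choice of $C_*$ makes $n^3\omega$ smaller than any required constant. The quantity $v_j^2-\|w_j\|^2\in[1-\omega^2,1]$ is conserved, so $v_j\ge1/2$ at all times.

Since $K$ has positive entries, examples from the opposite class can only decrease a neuron's preactivations. Under our first convention, a neuron that is inactive on its own class therefore remains so. To construct such a trajectory, restart the flow whenever a neuron reaches this state, deleting from the loss its contributions on its own class. There are at most $k$ restarts. The result solves the original inclusion, because linear independence of the $\bar x_i$ makes every choice of subgradients in (1) admissible.

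For a fixed neuron, drop the index $j$ and set $A_i(t)=\int_0^tv\lambda_i\sigma_i$ and $A=\sum_iA_i$. Since $w-w(0)=\sum_isy_iA_i\bar x_i$ and $K\succeq\frac a2I$,
$$A\le C\sqrt n\,\|w-w(0)\|.\tag{3}$$

The first lemma shows that a neuron that has moved far enough is active on its whole class.

**Lemma 9.** *Suppose that throughout $[0,t]$ the $\lambda_i$ within each class agree within a factor of three. Then every neuron satisfies $z_i(t)\ge cA(t)/n-C\omega$ for all $i$ in its own class.*

*Proof.* Take $s=+1$, and put $A^-=\sum_{I_-}A_l$ and $D=A-2A^-$. For all $i$,
$$|z_i-y_iaA_i-bD|\le\delta:=C\omega+\varepsilon A,\tag{4}$$
and $\delta$ is nondecreasing in time.

We claim that $A_l\le3A_{l'}+2\delta/a$ for all $l,l'\in I_-$. Fix $t'\le t$. At any earlier time when $A_l-3A_{l'}>2\delta(t')/a$, (4) gives $z_l<z_{l'}$. Then $\sigma_l\le\sigma_{l'}$, and so $\dot A_l\le3\dot A_{l'}$. Since $A_l-3A_{l'}$ starts at zero, it cannot exceed $2\delta(t')/a$ by time $t'$. This proves the claim.

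Summing over $l$ gives $aA_{l'}\ge aA^-/(3n)-\delta$. At any time when some $l'\in I_-$ has $z_{l'}\ge0$, (4) therefore yields
$$bD\ge\frac{aA^-}{3n}-2\delta.$$
This inequality also holds at time zero. While no such $l'$ exists, $A^-$ is constant and $D,\delta$ do not decrease. So the inequality holds throughout $[0,t]$.

Substituting $A^-=(A-D)/2$ gives $bD\ge cA/n-2\delta$. For $i\in I_+$, (4) now gives $z_i\ge cA/n-3\delta$, and the lemma follows because $n\varepsilon$ is small. ∎

**Lemma 10.** *While two neurons $(w,v)$ and $(w',v')$ of the same sign are both active on their entire own class, $Q=vv'-w\cdot w'$ is nonincreasing.*

*Proof.* Differentiating gives $\dot Q=(G-G')\cdot(v'w-vw')$. The own-class terms cancel, leaving
$$\dot Q=-\sum_{l\in I_{-s}}\lambda_l(\sigma_l-\sigma_l')(v'z_l-vz_l').$$
The numbers $\sigma_l$ and $\sigma_l'$ are ReLU subgradients at $v'z_l$ and $vz_l'$, respectively. By monotonicity, every summand is nonnegative. ∎

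### A.3 Proof of Theorem 2

Both losses satisfy $|\ell'|\le\ell$ and $|\ell''|\le|\ell'|$. Hence two examples whose margins differ by at most one have losses, and weights $\lambda_i$, that agree within a factor of three.

**Step 1: live and dead neurons.** Let $t_0=C_1n\omega$ for a large constant $C_1$. As long as all $v_j\le2$ and all $|\Phi(x_i)|\le1/4$, we have $\lambda_i\asymp1$ and $\|\dot w_j\|\le Cn$. By continuity these bounds hold on $[0,t_0]$, where
$$\|w_j\|\le\omega_1:=C_2n^2\omega$$
for a constant $C_2$. Note that $n\omega_1$ is smaller than any required constant, and that $L(0)\le2n$.

Call a neuron *live* if at every time in $[0,t_0]$ it is active on some example of its own class. Otherwise call it *dead*. After $t_0$ a dead neuron has $\dot v_j\le0$, so $\|w_j\|\le\omega_1$ and $v_j\le2$ forever. A live neuron has $A(t_0)\ge ct_0$. For $C_1$ large, Lemma 9 makes it active on its whole class from $t_0$ onward, for as long as the hypothesis of that lemma holds.

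A neuron is live if its largest initial preactivation is positive and is attained at an own-class example $i$. To see this, suppose $z_i$ first vanishes at $t'\le t_0$. Before $t'$, every opposite-class example $l$ satisfies
$$\tfrac d{dt}(z_i-z_l)\ge v\Big(a\lambda_i-2\varepsilon\sum_{i'}\lambda_{i'}\Big)>0.$$
So all such $z_l$ are negative near $t'$. Then $\dot z_i\ge0$ near $t'$, a contradiction.

The initial preactivations of a neuron are proportional to a sample from $N(0,K)$. If $E=0$, exchangeability shows that the condition above has probability at least $1/8$. By Pinsker's inequality, $E$ changes this probability by at most $C\|E\|_F\le Cn\varepsilon$, so it is at least $1/10$. By Chernoff's bound, except with probability $1/(2d)$, each sign has at least $k/40$ live neurons. The rest of the proof is deterministic.

**Step 2: live neurons stay together.** Suppose all live neurons are active on their whole class during $[t_0,t]$. For two of the same sign, Lemma 10 gives $Q\le1+2\omega_1^2$ at time $t$. With $r=v/v'$,
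$$\|w-rw'\|^2=2rQ-(v^2-\|w\|^2)-r^2(v'^2-\|w'\|^2)\le-(r-1)^2+3\omega_1^2(1+r^2).$$
It follows that
$$\tfrac12\le r\le2,\qquad\|w-rw'\|\le4\omega_1.\tag{5}$$

**Step 3: the network fits the data.** Let $T>t_0$ be the first time at which either $L=\ell(1)$ or the outputs on two examples of one class differ by one. From $t_0$ to $T$, Lemma 9 and (5) apply. We show that $T$ is finite and that the first alternative occurs.

Since $L\le2n$ and each class has at least $n/4$ points, every individual loss is at most $24$ up to time $T$. Thus $\Lambda:=\sum_i\lambda_i\asymp L$. Let $\Lambda_\pm=\sum_{I_\pm}\lambda_i$, let $V_\pm$ be the largest $v_j$ among live neurons of sign $\pm$, and let $V=\max(V_+,V_-)$. By (5) and the count of live neurons, $V\asymp\|\theta\|$.

Call a time *balanced* if $\Lambda_+/\Lambda_-\in[1/2,2]$. A live neuron of sign $\pm$ always has $\|G_j\|^2\ge\frac a2\sum_{I_\pm}\lambda_i^2\ge c\Lambda_\pm^2/n$. At an unbalanced time, a live neuron of the heavier class has the last coordinate of $G_j$ at least $\Lambda/3$. Therefore
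$$\|\dot\theta\|\ge cL\|\theta\|/\sqrt n\ \text{ at balanced times},\qquad\|\dot\theta\|\ge cL\ \text{ at other times}.\tag{6}$$
In particular $\dot L\le-cL^2/n$, so $T<\infty$. Also,
$$\int_{t_0}^T\frac{\|\dot\theta\|^2}L\,dt\le\log\frac{2n}{\ell(1)}\le C\log n.\tag{7}$$

Let $\Theta=\max_{[t_0,T]}\|\theta\|$. By (6), $\frac d{dt}\|\theta\|^2\le C(\sqrt n+\Theta)\|\dot\theta\|^2/L$. Integrating gives $\Theta^2\le C+C(\sqrt n+\Theta)\log n$, and hence
$$\Theta^2\le C\sqrt n\log n.\tag{8}$$

Next we bound $\int\Lambda V$. At balanced times, $\Lambda V\le3(\Lambda_+V_++\Lambda_-V_-)$. For any one live neuron of sign $\pm$, (5) and (3) give $\int_{t_0}^T\Lambda_\pm V_\pm\le2A(T)\le C\sqrt n\,\Theta$. At other times, $\Lambda V\le C\Theta\|\dot\theta\|^2/L$ by (6). Together with (7), this yields
$$\int_{t_0}^T\Lambda V\,dt\le C\sqrt n\,\Theta.\tag{9}$$

Now take $i,i'\in I_+$; the other class is symmetric. Put $\Delta_j=z_{ij}-z_{i'j}$. The term $b\mathbf 1\mathbf 1^\top$ of $K$ cancels in its derivative, so
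$$\dot\Delta_j=as_jv_j(\lambda_i\sigma_{ij}-\lambda_{i'}\sigma_{i'j})+O(\varepsilon\Lambda V).$$
At a fixed time, consider the concave function on $\mathbb R^k$
$$F(Z)=\frac1k\Big(\sum_{j\text{ live},\,s_j=1}v_jZ_j-\sum_{j:s_j=-1}v_j[Z_j]_+\Big).$$
At $Z=(z_{ij})_j$ its value is $\Phi(x_i)$, and the convex function $\ell\circ F$ has the subgradient $-\frac1k(s_jv_j\lambda_i\sigma_{ij})_j$ there. The same holds for $i'$. Monotonicity of subgradients gives
$$\sum_j\Delta_js_jv_j(\lambda_i\sigma_{ij}-\lambda_{i'}\sigma_{i'j})\le0.$$
Hence $\|\Delta\|/\sqrt k$ grows at rate at most $C\varepsilon\Lambda V$, starting from at most $C\omega_1$. By (8) and (9), at time $T$,
$$|\Phi(x_i)-\Phi(x_{i'})|\le\Theta\|\Delta\|/\sqrt k\le C\omega_1\Theta+C\varepsilon n\log n\le\tfrac12.$$
So the second alternative does not occur, and $L(T)=\ell(1)$.

**Step 4: infinite time.** By Theorem 1, for all $t\ge T$ and all $i$,
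$$y_i\Phi(x_i)\ge\ell^{-1}(L)\ge\max\{1,\|\theta\|^2/\Theta^2\}\ge\|\theta\|/\Theta.$$
Suppose there is a first time after $T$ at which a live neuron has preactivation zero on an own-class example $i$. By continuity, (5) still holds at that time. So all live neurons of that sign have $z_{ij}\le C\omega_1$, while the dead ones have $z_{ij}\le0$. Then $y_i\Phi(x_i)\le C\omega_1\|\theta\|<\|\theta\|/\Theta$, a contradiction. Thus (5) holds forever.

By Theorem 1, $\|\theta\|\to\infty$ and $\theta$ converges in direction to a KKT point. Dead neurons are bounded, so they vanish in the limit. Feasibility requires a survivor of each sign. By (5), all live neurons then survive, and those of the same sign have a common direction and norms within a factor of two. Lemma 8 gives part 1, and Step 1 gives parts 2 and 3. ∎

## B Proofs for Subsection 3.2

Put $q=k/d$. Call a quantity *negligible* if it is at most $(n\log k)^Cq^{-c}$ for some constants $c,C$. This property is preserved by square roots and by multiplication by fixed powers of $n\log k$. We may assume that $q$ exceeds any fixed power of $n\log k$, since otherwise Theorem 3 is vacuous for suitable constants. In this appendix, "with high probability" means with negligible failure probability.

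The vectors $h_\pm$ and $\mathbf e$ depend only on the data. We prove estimates for the independent Gaussians $g_j$ and intersect the resulting events with that of Theorem 2. No independence between the survival outcomes is needed.

### B.1 The selected neurons

Let $\beta=1/\|h_++h_-\|$. Then $\mathbf e\cdot\bar x_i=\beta$ for all $i$, so we can write
$$\bar x_i=\beta(\mathbf e+\zeta_i/r_i),\qquad\zeta_i\perp\mathbf e,\quad\|\zeta_i\|=1,\quad r_i>0.$$
By Lemma 7, $\beta^2=b+a/n+O(\varepsilon)$. The vectors $\beta\zeta_i/r_i$ therefore have Gram matrix $a(I-\mathbf 1\mathbf 1^\top/n)$, up to entrywise error $O(\varepsilon)$. Since $|I_+|\le3n/4$, it follows that:

- $r_i\asymp1$ and $|r_i-r_l|\le C\varepsilon$;
- $\zeta_i\cdot\zeta_l\le0$ for $i\ne l$;
- the Gram matrix of $(\zeta_i)_{i\in I_+}$ has all its eigenvalues in $[c,C]$.

Put $\gamma_{ij}=\zeta_i\cdot g_j$. Neuron $j$ is initially active on $x_i$ exactly when $\gamma_{ij}>r_i\tau_j$. Define
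$$J_i(t)=\{j:s_j=1,\ \tau_j\ge t,\ \gamma_{ij}>r_i\tau_j\},\qquad J_{\rm bad}(t)=\bigcup_{i\in I_+}\ \bigcup_{l\in[n]\setminus\{i\}}J_i(t)\cap J_l(t).$$
By Theorem 2(3),
$$\sum_{i\in I_+}\mathbb 1_{J_i(t)}-\mathbb 1_{J(t)}\ \text{ vanishes outside }J_{\rm bad}(t)\text{ and takes values in }[0,n].\tag{10}$$

Let $t_{\min}=\lfloor c_0\sqrt{\log q}\rfloor$ for a small constant $c_0$, and let $t_{\max}=\lceil2\sqrt{\log q}\rceil$.

**Lemma 11.** *With high probability, the selected threshold lies in $[t_{\min},t_{\max}]$. At that threshold, $|J_i|\asymp m/n$ for all $i\in I_+$, and $|J_{\rm bad}|/m$ is negligible.*

*Proof.* Let $\varphi$ and $\Psi$ be the standard Gaussian density and upper tail. For $t\in[t_{\min},t_{\max}]$, put
$$m_i(t)=\mathbb E|J_i(t)|=\frac k2\int_t^\infty\varphi(\tau)\Psi(r_i\tau)\,d\tau,\qquad\bar m(t)=\sum_{I_+}m_i(t).$$
We have $\varphi(x)\le(1+x)\Psi(x)$ for $x\ge0$, and $\Psi$ is decreasing. So the logarithmic derivative of the integral with respect to $r_i$ is at most $C\,\mathbb E[\tau^2\mid\tau\ge t]\le Ct^2$ in absolute value. As $\varepsilon t^2\le C$, this gives $m_i\asymp\bar m/n$. For small $c_0$ we also have
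$$m_i(t_{\min})\ge ke^{-Ct_{\min}^2}\ge kq^{-1/4},\qquad m_i(t)\le k\Psi(t)q^{-c}.\tag{11}$$

Given $\tau_j$, the variables $\gamma_{ij}$ and $\gamma_{lj}$ are nonpositively correlated standard Gaussians. Slepian's inequality [19] gives $\mathbb E|J_{\rm bad}(t)|\le n\bar m(t)\max_l\Psi(r_lt)\le nq^{-c}\bar m(t)$.

By the Chebyshev and Markov inequalities, and after decreasing $c$, the following hold with high probability for all $i\in I_+$ and all integers $t$ in the range:
$$\big||J_i(t)|-m_i(t)\big|\le\tfrac12\big(m_i(t)+kq^{-3/4}\big),\qquad|J_{\rm bad}(t)|\le q^{-c}\bar m(t).$$
Likewise, at most $k/q$ neurons have $\tau_j\ge t_{\max}$. By (10),
$$\tfrac14\bar m(t)-nkq^{-3/4}\le|J(t)|\le2\bar m(t)+nkq^{-3/4}.\tag{12}$$
Thus $|J(t_{\min})|\ge kq^{-1/2}=\sqrt{kd}>|J(t_{\max})|$, which locates the selected threshold. There $m\ge kq^{-1/2}$, so $nkq^{-3/4}/m$ is negligible and $m\asymp\bar m$. The remaining claims follow. ∎

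### B.2 The moments

With high probability, all $|\gamma_{ij}|\le C\sqrt{\log k}$, and the projection of every $g_j$ onto the span of the $\bar x_i$ has squared norm at most $Cn\log k$. For $j\in J_i$ we also have $\gamma_{ij}\ge r_it_{\min}\ge2$. For $i\in I_+$ define
$$\alpha_i=\frac1m\sum_{j\in J_i}(\gamma_{ij}^2-1),\qquad\alpha_i'=\frac1m\sum_{j\in J_i}(\gamma_{ij}^3-3\gamma_{ij}).$$
Then $c/n\le\alpha_i\le C\log k/n$ and $2/3\le\alpha_i'/\alpha_i\le C\sqrt{\log k}$. Let $P$ project onto the span of $(\zeta_i)_{i\in I_+}$, and put
$$M_2=\sum_{I_+}\alpha_i\zeta_i\zeta_i^\top,\qquad M_3=\sum_{I_+}\alpha_i'(\nu\cdot\zeta_i)\zeta_i\zeta_i^\top.$$

**Lemma 12.** *With high probability, $\hat n=|I_+|$, and the differences $\hat M_2-M_2$, $\hat P-P$ and $\hat M_3-M_3$ have negligible norms.*

*Proof.* Each expectation bound below is for a fixed threshold $t$. We turn it into a high-probability bound by Markov's inequality, losing a small power of $q$. A union bound over $i$ and $t$ then makes it apply to the selected threshold. Recall that $d/m\le q^{-1/2}$.

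*Second moment.* Fix $i\in I_+$ and condition on all $(\tau_j,\gamma_{ij})$, which determines $J_i$. Then $\Pi g_j=\gamma_{ij}\zeta_i+g_j'$, where the $g_j'$ are independent standard Gaussians on $\{\mathbf e,\zeta_i\}^\perp$. By the standard bound on Gaussian sample covariances [19], the matrix
$$\sum_{j\in J_i}\Pi(g_jg_j^\top-I)\Pi-\sum_{j\in J_i}(\gamma_{ij}^2-1)\zeta_i\zeta_i^\top$$
has expected norm at most $C(\sqrt{|J_i|d\log k}+d)$. This is negligible after division by $m$.

By (10), replacing $\sum_i\sum_{J_i}$ by $\sum_J$ costs at most
$$n\Big\|\sum_{J_{\rm bad}}\Pi g_jg_j^\top\Pi\Big\|+n|J_{\rm bad}|.$$
The set $J_{\rm bad}$ depends only on the projections of the $g_j$ onto the span of the data. Given these projections, the orthogonal components are independent Gaussians. The displayed cost therefore has conditional expectation at most $Cn(n|J_{\rm bad}|\log k+d)$, which is also negligible after division by $m$.

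Hence $\hat M_2-M_2$ is negligible. The $|I_+|$ nonzero eigenvalues of $M_2$ lie in $[c/n,C\log k/n]$, so the cutoff in Step 3 separates them from the error. This gives $\hat n=|I_+|$, and $\|\hat P-P\|_F$ is negligible by the Davis–Kahan theorem [5].

*Third moment.* With high probability $\|P\nu\|\le\sqrt n\log k$. Condition as before, and also on $\nu$. Write $Pg_j=\gamma_{ij}\zeta_i+Pg_j'$, where the second term is centered Gaussian with covariance $P-\zeta_i\zeta_i^\top$. Expanding gives
$$\mathbb E\,H(Pg_j,P\nu,P)=(\gamma_{ij}^3-3\gamma_{ij})(\nu\cdot\zeta_i)\zeta_i\zeta_i^\top.$$
The summands are conditionally independent, and their Frobenius norms have second moments at most $(n\log k)^C$. Each term from $J_{\rm bad}$ also has norm at most $(n\log k)^C$. By (10), Lemma 11 and $m\ge\sqrt q$, the matrix $\frac1m\sum_JH(Pg_j,P\nu,P)$ is negligibly far from $M_3$.

It remains to replace $P$ by $\hat P$. Every $Pg_j$ lies in the ball of Step 4, and projection onto a ball is a contraction. Both $P$ and $\hat P$ annihilate $\mathbf e$, so
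$$\frac1m\sum_J\|\hat g_j-Pg_j\|^2\le\frac1m\sum_J\|(\hat P-P)g_j\|^2\le\|\hat P-P\|_F^2\,(1+\|\hat M_2\|),$$
which is negligible. Since $\nu$ is independent of $\hat P$, the vector $(\hat P-P)\nu$ is negligible with high probability. Finally, $H$ is $(n\log k)^C$-Lipschitz on arguments of the sizes involved. The claim for $\hat M_3$ follows. ∎

### B.3 Proofs of Theorem 3, Corollary 4 and Proposition 5

*Proof of Theorem 3.* Let $S=M_2^{1/2}$ and $o_i=\sqrt{\alpha_i}\,S^\dagger\zeta_i$. These $|I_+|$ vectors satisfy $\sum o_io_i^\top=P$, so they are orthonormal. Moreover,
$$S^\dagger M_3S^\dagger=\sum_{I_+}\frac{\alpha_i'}{\alpha_i}(\nu\cdot\zeta_i)\,o_io_i^\top.$$
By Lemma 12, $\hat S^2$ and $S^2$ are negligibly close and have equal rank, and their nonzero eigenvalues are at least $c/n$. So $\hat S-S$ and $\hat S^\dagger-S^\dagger$ are negligible. Consequently $\|\hat S^\dagger\hat M_3\hat S^\dagger-S^\dagger M_3S^\dagger\|\le\eta_0$ with high probability, for a deterministic negligible $\eta_0$.

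Over the draw of $\nu$, each displayed eigenvalue, and each difference of two of them, is Gaussian with variance at least $c$. Except with probability $Cn^2\sqrt{\eta_0}$, all of these exceed $\sqrt{\eta_0}$ in absolute value. By Davis–Kahan, Step 5 finds every $o_i$, up to sign, with negligible error. After normalization, the vectors $\hat So$ are therefore negligibly close to the $\pm\zeta_i$.

Put $f=h_-/\|h_-\|$. For $i\in I_+$, the equation $f\cdot\bar x_i=0$ gives $f\cdot\zeta_i=-r_i\,f\cdot\mathbf e$. Thus
$$(f\cdot\mathbf e)\zeta_i-(f\cdot\zeta_i)\mathbf e=\frac{r_i(f\cdot\mathbf e)}\beta\,\bar x_i.$$
By Lemma 7 and $\|h_-\|^2\le2n/a$, we have $f\cdot\mathbf e=\beta\sum_{I_-}\pi_l/\|h_-\|\ge c/\sqrt n$. Rescaling the last coordinate to one therefore removes the sign ambiguity and multiplies the error by at most $C\sqrt n$.

The negative class is symmetric. Each run consists of sorting, matrix products and two eigendecompositions, which gives the running time. ∎

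*Proof of Corollary 4.* For each table entry, compute the values $\tau_j$ of the neurons with $v_j^*>0$. There are at least $k/40$ such neurons. Accept the entry if the empirical distribution of these values is at Kolmogorov distance at least $q^{-1/4}/2$ from $N(0,1)$.

By (11), $\Psi(t_{\min})\ge q^{-1/4}$. For the true entry, (11) and (12) bound the fraction of values that are at least $t_{\min}$ by
$$Cn\big(\Psi(t_{\min})q^{-c}+q^{-3/4}\big)\le\Psi(t_{\min})/2.$$
So the true entry is accepted.

Every other entry is independent of $\theta^*$, so its values are independent standard Gaussians. By the Dvoretzky–Kiefer–Wolfowitz inequality, it is accepted with probability at most $2\exp(-d\sqrt q/80)$. A union bound over at most $2^d$ entries shows that, with high probability, only the true entry is accepted. Run Algorithm 1 on it. ∎

*Proof of Proposition 5.* By Theorem 2, $\sum_j|v_j^*|w_j^*=\sum_i\pi_i\bar x_i$. Hence $\hat u=u+R\sum_i\bar\pi_i\xi_i$, where $\bar\pi_i=\pi_i/\mathbf 1^\top\pi=1/n+O(\varepsilon)$ by Lemma 7. Since $\xi_i\cdot\xi_l=O(\varepsilon)$ for $i\ne l$,
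$$\|\hat u-u\|^2=R^2\Big(\frac1n+O(\varepsilon)\Big),\qquad\|\hat u-x_i\|^2=R^2\Big(1-\frac1n+O(\varepsilon)\Big).$$
Both claims follow because $n\varepsilon$ is small. ∎

## C Proofs for Subsection 3.3

*Proof of Theorem 6.* We may assume $k'\le cd$ for a small constant $c$, since otherwise the bound is trivial.

Let $F\subset\mathbb R^d$ be spanned by $u$, the first coordinate vector and, in case (c), the vectors formed by the first $d$ coordinates of each $g_j$. This subspace is independent of the data and has dimension at most $k'+2$. Let $\Xi$ be the matrix with columns $\xi_i$, and set
$$\mathcal A=\operatorname{span}\{K^{-1}\mathbf 1_+,K^{-1}\mathbf 1_-\},\qquad U=F+\Xi\mathcal A.$$
We show that every training point has a small projection onto $U$, and that the attacker cannot find the direction of its remaining component.

**The component in $U$.** Work on the event, described after Definition 1, that the inner products are small. By Lemma 7, $\mathcal A$ has a basis of the form $\mathbf 1_\pm+O(n\varepsilon)$. Both classes have at least $n/4$ points, so every $\alpha\in\mathcal A$ satisfies $\|\alpha\|_\infty\le C\|\alpha\|/\sqrt n$. Near-orthogonality gives $\|\Xi\alpha\|\ge\|\alpha\|/2$ and $|\xi_i\cdot\Xi\alpha|\le2\|\alpha\|_\infty$.

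Write each $\xi_i$ as a normalized Gaussian vector. The norm bound for Gaussian matrices [19] shows that, except with probability $1/d$,
$$\|P_F\Xi\|\le\vartheta:=C\sqrt{(k'+n+\log d)/d}\le\tfrac14.$$

Let $f+\Xi\alpha$ be a unit vector, with $f\in F$ and $\alpha\in\mathcal A$. Projecting onto $F^\perp$ gives $\|\alpha\|\le4$, and projecting onto $F$ then gives $\|f\|\le2$. Therefore, for all $i$,
$$\|P_U\xi_i\|\le2\vartheta+C/\sqrt n\le C\sqrt{1/n+k'/d}.\tag{13}$$

**The component outside $U$.** Let $\Sigma$ consist of the labels, together with $(v_j^*)_j$ in case (a), $g$ in case (b), and both in case (c). Set $v^*=0$ if there is no limit. On the event of Theorem 2, the attacker's input is a fixed function of $(h_+,h_-,\Sigma)$. So it suffices to treat an attacker who is always given this triple.

Given $F$, let $O$ be an independent, uniformly random orthogonal map of $\mathbb R^d$ that fixes $F$ pointwise. Extend it to $\mathbb R^{d+1}$ by fixing the last coordinate. We claim that
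$$(O\Xi,Oh_+,Oh_-,\Sigma)\ \text{ has the same law as }\ (\Xi,h_+,h_-,\Sigma).$$
Applying $O$ to the data preserves their law, their labels and $K$, and it maps $h_\pm$ to $Oh_\pm$. This proves the claim in case (b). In case (a), apply $O$ also to the $g_j$, which preserves their law. In case (c), $O$ already fixes the $g_j$. In these two cases all inner products among the $\bar x_i$ and $g_j$ are unchanged, and hence so is $v^*$.

We may therefore analyze the rotated experiment. Condition on $\Xi$, $g$, the attacker's randomness and the restriction of $O$ to $U$. This fixes $Oh_\pm$, and hence the list of candidates. Write each candidate as $\hat x=u+t\hat\xi$ with $\|\hat\xi\|=1$.

The vector $O(\xi_i-P_U\xi_i)$ is uniform on a sphere of radius at most one in $(OU)^\perp$, a space of dimension at least $d/2$. Its inner product with $\hat\xi$ exceeds $n^{-1/2}$ in absolute value with probability at most $2e^{-d/(4n)}$. A union bound over all candidates and all $i$ costs $2ne^{-d/(8n)}\le1/d$.

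Outside this event, (13) gives $(\hat\xi\cdot O\xi_i)^2\le C(1/n+k'/d)$. Thus the squared distance from $\hat x$ to the $i$-th training point is
$$\|t\hat\xi-R\,O\xi_i\|^2\ge R^2\big(1-(\hat\xi\cdot O\xi_i)^2\big)\ge R^2\Big(1-\frac Cn-\frac{Ck'}d\Big).$$
The four exceptional events, for the inner products, Theorem 2, the projection onto $F$ and the candidate list, have total probability at most $4/d$. ∎
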